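# Top-k Selection from Noisy Preferences: Tight Copeland Bounds for Every Gap Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the $\kappa$ best of $K$ options under Copeland's ranking from noisy pairwise comparisons. The guarantee for preference-based racing charges every pair of options its inverse squared gap, multiplied by a union-bound logarithm. We give a parameter-free algorithm that pays for only $\ell$ rows of the preference matrix, where $\ell$ is of the order of one plus the number of losses of the $\kappa$-th best option. Only part of these rows is charged for the confidence level. For every matrix of gap magnitudes at most $1/4$, a lower bound shows that the guarantee is optimal in the worst case over the signs of the gaps, up to an absolute constant and an additive iterated-logarithm term. If all gaps are at least a known $\Delta$, the minimax sample complexity is $\Theta(\Delta^{-2}[K\ell\log\ell+(\kappa K+\ell^2)\log(1/\delta)])$.

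## 1. Introduction

Suppose that $\kappa$ out of $K$ options are to be chosen, and that the only way to learn about them is to compare two at a time and observe a noisy outcome. Such preferences may contain cycles, so a ranking procedure has to define which options are best. Copeland's ranking counts the opponents that an option beats. For this top-k selection (TKS) problem, Busa-Fekete et al. (2013, Theorem 1) bound the expected number of comparisons of their racing algorithm PBR-CO by

$$\sum_{i=1}^K\sum_{j\ne i}\left\lceil\frac{1}{2\Delta_{i,j}^2}\log\frac{2K^2n_{\max}}{\delta}\right\rceil. \tag{1}$$

Here $\Delta_{i,j}$ is the gap between a pairwise preference and $1/2$, $\delta$ is the error probability, and $n_{\max}$ caps the number of samples per pair.

The bound (1) depends on the gaps only through their magnitudes. We ask for the best bound of this kind, allowing one further parameter: the number of losses of the $\kappa$-th best option. The answer can be smaller than (1) by a factor of order $K\log K$. It also depends on where the small gaps lie in the matrix, so it is not a function of the multiset of gaps.

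Section 2 defines the problem and the complexity measure. Section 3 presents the algorithm, and Section 4 analyzes its sampling strategies and states the upper bound. The lower bound follows in Section 5, and Section 6 treats a common gap. Section 7 reviews earlier work. All proofs are in the supplementary material.

## 2. Problem Setting and Terminology

We first recall the selection task and then define the quantities in our bounds. Logarithms are natural, $\log^+x=\max\{0,\log x\}$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.1. TKS under Copeland's Ranking

The options are $[K]=\{1,\dots,K\}$. Comparing $i$ with $j$ yields an independent copy of $Y_{i,j}=1-Y_{j,i}\in[0,1]$. As for (1), we assume that $\Delta_{i,j}=\mathbb E Y_{i,j}-1/2\neq0$ for $i\ne j$.

The *entry* $(i,j)$ is a *win* if $\Delta_{i,j}>0$ and a *loss* otherwise. The *row* of $i$ is $E_i=\{(i,j):j\ne i\}$, and $L_i$ is its number of losses. A set $I$ of size $\kappa$ is *optimal* if $L_i\le L_j$ for all $i\in I$ and $j\notin I$. Scores may be tied, and any optimal set is a correct answer.

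We assume $\kappa\le K/2$; otherwise, reverse all preferences and select the complement. Let $L_{(\kappa)}$ be the $\kappa$-th smallest $L_i$, and put

$$\ell=\max\{2\kappa,L_{(\kappa)}\}.$$

Counting the losses within a set shows that at most $2h+1$ options have $L_i\le h$. In particular, $\ell\le4L_{(\kappa)}+2$.

The *cost* of a procedure is its number $N$ of comparisons. Its *expected cost on an event* $\mathcal G$ is $\mathbb E[N\,\mathbb I\{\mathcal G\}]$.

### 2.2. The Complexity Measure

The *weight* of an entry $e$ is $w_e=\Delta_e^{-2}\ge4$, and $\widetilde w_e=w_e\log\log(4w_e)\ge w_e$. The corresponding row sums are $W_i$ and $\widetilde W_i$. We write

- $W(a)$ and $\widetilde W(a)$ for the sums of the $a$ largest $W_i$ and $\widetilde W_i$, respectively (of all of them if $a>K$);
- $W(a,b)$ for the largest total weight obtainable from at most $a$ rows and at most $b$ entries in each.

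For a family $x$ of weights $x_{(1)}\ge x_{(2)}\ge\cdots$ and $k\ge1$, let

$$H_k(x)=\sum_s x_{(s)}\bigl(1+\log\min\{s,k\}\bigr).$$

We identify a set of entries with its family of weights. The complexity measure is

$$\Psi=\Phi+\bigl(W(\kappa)+W(\ell,\ell)\bigr)\log\frac1\delta,\qquad
\Phi=\max_{|R|\le\ell}\Bigl[H_\kappa\bigl((W_i)_{i\in R}\bigr)+\sum_{i\in R}H_\ell(E_i)\Bigr]. \tag{2}$$

It depends only on the gap magnitudes and on $\kappa,\ell,\delta$. It is nondecreasing in $\ell$ and in every weight.

## 3. Racing Algorithm with Verification

An *attempt* first guesses an optimal set $I$ and a threshold $\theta$, with constant probability of success. It then verifies that the members of $I$ have at most $\theta$ losses and that all other options have at least $\theta$. If $I$ is wrong, one of these claims is false, and the attempt errs only if that claim passes. The verification therefore needs no union bound. A test that does not pass runs forever.

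**Algorithm 1** $\mathrm{Attempt}(\eta)$

1. $(R,h)=\mathrm{Shortlist}$. If $|R|<\kappa$, idle forever.
2. $(I,\theta)=\mathrm{Propose}(R,h)$.
3. For each $i\in I$, run $\mathrm{AtMost}(i,\theta,\eta)$.
4. $S=\mathrm{Race}\bigl(2,\ \theta+1,\ (\eta/2)^{1/(\theta+1)}/(4\mathrm e)\bigr)$.
5. For each $j\in S\setminus I$, run $\mathrm{AtLeast}(j,\theta,\eta/2)$.
6. Return $I$.

Every call uses fresh samples, and an idling procedure makes dummy comparisons.

To control the expected cost, we use the interleaving device of Chen & Li (2015). For a procedure $\mathcal P$, let $\mathrm{Amplify}(\mathcal P,\eta)$ run independent copies $\mathcal P(\eta2^{-s})$, $s=1,2,\dots$, and return the first answer. Copy $s$ receives the time steps congruent to $2^{s-1}$ modulo $2^s$. Our algorithm, called PBR-V, is $\mathrm{Amplify}(\mathrm{Attempt},\delta)$. It takes only $K,\kappa,\delta$ as input.

**Lemma 1.** *Suppose that, for all $\eta\in(0,1/2]$, $\mathcal P(\eta)$ returns a wrong answer with probability at most $\eta$. Then the same holds for $\mathrm{Amplify}(\mathcal P,\eta)$. Suppose also that each $\mathcal P(\eta)$ has expected cost at most $a+b\log(1/\eta)$ on some event of probability at least $0.95$, where $a\ge1$. Then $\mathrm{Amplify}(\mathcal P,\eta)$ has expected cost $\lesssim a+b\log(1/\eta)$.*

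## 4. Sampling Strategies

### 4.1. Duels and Pilots

A *duel* on an entry $e$ draws independent batches $t=1,2,\dots$ of $2^t$ comparisons. For batch $t$, let $Z_t=2^{-t/2}\sum(Y_e-1/2)$. Given levels $p_t,q_t\in[0,1]$, the duel stops at the first crossing of a boundary and reports

$$\text{a win if } Z_t\ge1+\sqrt{\log(1/p_t)},\qquad \text{a loss if } Z_t\le-1-\sqrt{\log(1/q_t)}.$$

Level $0$ disables a boundary. We mostly use the levels

$$\pi_t(\alpha,B)=\min\Bigl\{1,\ \frac{\alpha}{2t^2}+\frac{2^t}{B}\Bigr\},\qquad \alpha\in[0,1],\ B\in(0,\infty].$$

The second summand lets expensive entries err more often than cheap ones.

Duels also estimate weights. $\mathrm{Pilot}(E,\alpha,B)$ runs a duel with $p=q=\pi(\alpha,B)$ on every $e\in E$ and returns twice the total cost.

**Lemma 2.** *Let $e$ be a win. Symmetric statements hold for a loss.*

*(a) Batch $t$ crosses the lower boundary with probability at most $q_t$. For $q=\pi(\alpha,B)$, the probability that any batch of the infinite sequence does so is at most $\alpha+w_e/B$.*

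*(b) Let $a\ge0$, and let $\log(1/p_t)\le a+2\log t$ whenever $2^t\ge w_e$. Then the expected cost until the upper boundary is crossed is $\lesssim\widetilde w_e+aw_e$. For $p=\pi(\alpha,B)$, one may take $a=\log^+\min\{2/\alpha,B/w_e\}$.*

*(c) If a set $E$ of entries has total weight $W$, then $\mathbf P(\mathrm{Pilot}(E,\alpha,B)<W)\le4\alpha+8W/B$.*

### 4.2. Races and the Shortlist

A *contest* has an integer parameter $m\ge1$ and a parameter $0<\varepsilon\le1/(4\mathrm e)$. It is an adaptively chosen sequence of matches in which no pair meets twice. The *account* $b_v$ of an option $v$ is the total cost of its earlier matches in the contest.

A *match* between $u$ and $v$ is a duel on $(u,v)$ with $p_t=\rho_t(b_v)$ and $q_t=\rho_t(b_u)$, where

$$\rho_t(b)=\frac{\varepsilon}{t^2}\Bigl(1+\frac{b}{m2^t}\Bigr)^{-2}.$$

The reported loser receives a *strike*, which is *false* if the report is wrong. An option with $2m$ strikes is removed at once. Thus an option that has already consumed many comparisons is harder to strike, and those comparisons pay for the extra effort.

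**Lemma 3.** *In any contest:*

*(a) each match is reported correctly with conditional probability at least $1/2$;*

*(b) a fixed option receives at least $m$ false strikes with probability at most $(4\mathrm e\varepsilon)^m$;*

*(c) the expected cost is $\lesssim\mathbb E\sum_{\text{matches }e}(\widetilde w_e+w_e\log(1/\varepsilon))$.*

**Procedure 2** $\mathrm{Race}(G,m,\varepsilon)$, a contest with $G\ge2$ groups

1. Permute the options uniformly at random. Deal them into $G$ ordered groups whose sizes differ by at most one. Each group has an initially empty pool.
2. In each group, the options arrive in order. A newcomer plays the current pool members one after another, stopping if it is removed. If it is not removed, it joins the pool. Removed members leave the pool.
3. Return the union of the final pools.

**Lemma 4.** *The race returns at most $4mG$ options. Its expected cost is $\lesssim\bigl(\widetilde W(4mG)+W(4mG)\log(1/\varepsilon)\bigr)/G$.*

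The factor $1/G$ lets us search for the order of $L_{(\kappa)}$ without a logarithmic overhead.

**Procedure 3** $\mathrm{Shortlist}$

1. For $G=2,4,8,\dots$, with $m=16G$ and $\varepsilon=1/100$:
   - Run $\mathrm{Race}(G,m,\varepsilon)$.
   - For each returned option $v$, start a new contest. In it, $v$ goes through all other options and plays each independently with probability $1/G$, stopping if it is removed.
   - Let $R_G$ consist of the returned options that survive their own contest.
2. Let $G_0$ be the first $G$ with $|R_G|\ge\kappa$. Stop after round $16G_0$, and return $R=R_{16G_0}$ and $h=2^{16}G_0^2$.

**Lemma 5.** *On an event of probability at least $0.99$,*

$$\{i:L_i\le L_{(\kappa)}\}\subseteq R\subseteq\{i:L_i\le h\}\quad\text{and}\quad 1\le h\le2^{18}\ell. \tag{3}$$

*The expected cost on this event is $\lesssim\widetilde W(\ell)$.*

### 4.3. Proposing a Set

Determining all rows of the shortlist correctly can cost more than $\Phi$. We therefore raise the accuracy of a row only while it appears to be among the best $\kappa$. From now on, $\gamma=1/1000$.

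**Procedure 4** $\mathrm{Propose}(R,h)$

1. Set $\alpha=\gamma/(3h^2)$ and $B=\mathrm{Pilot}(\bigcup_{i\in R}E_i,\gamma,\infty)/\gamma$.
2. For $i\in R$, set $\widehat W_i=\mathrm{Pilot}(E_i,\gamma/\kappa,B)$, $B_i=\min\{B,\kappa\widehat W_i/\gamma\}$ and $\beta_i=1$.
3. Give each entry of these rows its own fresh sequence of batches, drawn as needed and stored. Let $c_i$ be the number of losses reported in row $i$ by the duels on these sequences with $p=\pi(\alpha,\beta_i)$ and $q=\pi(0,B_i)$.
4. Let $I$ consist of the $\kappa$ options of $R$ with lexicographically smallest $(c_i,i)$.
5. If some $i\in I$ has $\beta_i<B$, double this $\beta_i$, recompute $c_i$ on the same sequences, and go to step 4.
6. Return $I$ and $\theta=\max_{i\in I}c_i$.

**Lemma 6.** *Assume (3). On an event of probability at least $0.98$, $I$ is optimal and $\theta=L_{(\kappa)}$. The expected cost on this event is $\lesssim\Phi+\widetilde W(\ell)$.*

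### 4.4. Row Tests

The tests $\mathrm{AtMost}(i,\theta,\eta)$ and $\mathrm{AtLeast}(i,\theta,\eta)$ check the claims $L_i\le\theta$ and $L_i\ge\theta$, respectively. Each is obtained by applying $\mathrm{Amplify}$ to the following trial.

**Procedure 5** $\mathrm{Trial}(\eta)$, for row $i$ and threshold $\theta$

1. Set $B=\mathrm{Pilot}(E_i,\gamma,\infty)/\gamma$.
2. Scan $E_i$ in index order, using duels with $p=\pi(\gamma/(\theta+1),B)$ and $q=\pi(0,B)$. Stop when $\theta$ losses have been reported or the row is exhausted.
3. For AtMost: on every entry of $E_i$ not reported as a loss, run a fresh duel with $p=\pi(\eta,\infty)$ and $q=0$.
4. For AtLeast: if fewer than $\theta$ losses were reported, idle forever. Otherwise, on each of them, run a fresh duel with $p=0$ and $q=\pi(\eta,\infty)$.
5. Pass.

**Lemma 7.** *Let $\eta\le1/2$. A test whose claim is false passes with probability at most $\eta$. If the claim is true and $\theta\le\ell$, the test passes almost surely, at expected cost*

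$$\lesssim\widetilde W_i+H_\ell(E_i)+V\log(1/\eta).$$

*Here $V=W_i$ for AtMost, and $V$ is the sum of the $\theta$ largest weights in $E_i$ for AtLeast.*

### 4.5. Sample Complexity

Together, these lemmas give the main result.

**Theorem 1.** *Let $\kappa\le K/2$, $\delta\in(0,1/2]$ and $\Delta_{i,j}\ne0$ for all $i\neq j$. Then PBR-V returns an optimal set with probability at least $1-\delta$. For an absolute constant $C$, its expected number of comparisons is at most*

$$C\Bigl[\Phi+\bigl(W(\kappa)+W(\ell,\ell)\bigr)\log\frac1\delta+\widetilde W(\ell)\Bigr]=C\bigl[\Psi+\widetilde W(\ell)\bigr].$$

This bound is always $\lesssim\sum_ew_e(\log(K/\delta)+\log\log(4w_e))$. Hence it is at most a constant times (1) whenever $n_{\max}\ge\max_ew_e$, which is the order needed to resolve every pair.

## 5. A Matching Lower Bound

Fix the magnitudes $|\Delta_{i,j}|=|\Delta_{j,i}|$. An *orientation* is an instance with Bernoulli outcomes obtained by choosing the signs of the gaps.

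**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix any magnitudes in $(0,1/4]$, integers $2\le2\kappa\le\ell\le K$, and $\delta\le1/2000$. Consider an algorithm that, on every orientation, stops almost surely and errs with probability at most $\delta$. It may know the magnitudes and $\ell$. Then its expected number of comparisons is at least $c\Psi$ on some orientation with $L_{(\kappa)}\le\ell$.*

Thus every term of (2), including its logarithms, is necessary for every such gap matrix. The remaining term $\widetilde W(\ell)$ does not depend on $\delta$ and is at most $\Phi\log\log(4\max_ew_e)$. When the gaps are unknown, an iterated logarithm is unavoidable already for $K=2$ (Farrell, 1964). We do not claim that all of $\widetilde W(\ell)$ is necessary.

For an illustration, let $K\ge4$ be even. Give $K/2$ pairs a weight $w\ge K^2$ and all other pairs weight $16$. The bound (1) is the same wherever the heavy pairs lie, whereas (2) gives:

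| Heavy pairs | $\ell$ | Order of $\Psi$ |
|---|---|---|
| share one option | $K$ | $Kw\log(K/\delta)$ |
| are disjoint | $K$ | $Kw\log(\kappa/\delta)$ |
| are disjoint | $O(1)$ | $w\log(1/\delta)$ |

## 6. A Special Case

If a common lower bound on the gaps is known, the iterated logarithm disappears.

**Corollary 3.** *Let $0<\Delta\le1/4$, $\delta\le1/2000$ and $2\le2\kappa\le\ell\le K$. Consider algorithms that stop almost surely and err with probability at most $\delta$ whenever all $|\Delta_{i,j}|\ge\Delta$. Their minimax expected cost over such instances with $L_{(\kappa)}\le\ell$ is*

$$\Theta\left(\frac{K\ell\log\ell+(\kappa K+\ell^2)\log(1/\delta)}{\Delta^2}\right).$$

For comparison, (1) is of order $K^2\Delta^{-2}\log(Kn_{\max}/\delta)$ when all gaps equal $\Delta$. Repeating each query of the noiseless algorithm of Beretta et al. (2023) gives $O(K\ell\Delta^{-2}\log(K/\delta))$. Corollary 3 replaces $\log K$ in the latter bound by $\log\ell$. It also divides the coefficient of $\log(1/\delta)$ by a factor of order $\min\{\ell/\kappa,K/\ell\}$, which reaches $\sqrt K$.

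## 7. Related Work

Busa-Fekete et al. (2013) introduced preference-based TKS. For $\kappa=1$, Urvoy et al. (2013) and Bengs et al. (2024) also give bounds that are quadratic in $K$ in the absence of transitivity. The latter authors prove a worst-case lower bound of order $K^2\Delta^{-2}\log(1/\delta)$.

The closest result for noisy comparisons is due to Zoghi et al. (2015). They find one Copeland winner at a cost of $O(W(1)(L_{(1)}+\log K))$ times a factor logarithmic in $KW(1)/\delta$. For $\kappa=1$, even the crude consequence $O(\ell W(1)[\log(\ell/\delta)+\log\log(4W(1))])$ of Theorem 1 improves on this bound.

Without noise, Beretta et al. (2023) find the top $\kappa$ options with $O(K\ell)$ queries and prove a matching lower bound for $\kappa=1$. We take two ideas from their work: elimination after a number of defeats, and the embedding of free rows in an otherwise fixed tournament.

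Our optimality statement is a worst case over signs. Guarantees that use more information about the signs can be smaller on particular instances. Examples are the score-dependent form of the bound of Zoghi et al., the bounds for Condorcet winners of Maiti et al. (2024) and Saad et al. (2026), and the asymptotics of Degenne & Koolen (2019) for a fixed instance as $\delta\to0$.

Deciding whether $k\le n/2$ of $n$ equally noisy bits are ones costs $\Theta(n\log(k/\delta))$ queries (Feige et al., 1994), with sharp constants due to Wang et al. (2024) and Gu et al. (2025). The functional $H_k$ is a weighted analogue of $n\log k$. Gu et al. use asymmetric sequential tests and move their boundaries along a stored sample path, as Procedure 4 does.

Separating exploration from verification is due to Karnin (2016). Allocating error probability in proportion to cost underlies the gap entropy of Chen et al. (2017). The accounts in our contests are inspired by the budget that Assadi & Wang (2020) give to the incumbent in streaming best-arm identification.

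## 8. Conclusion and Future Work

We determined the best guarantee for Copeland top-$\kappa$ selection in terms of the gap magnitudes, $\kappa$, $\ell$ and $\delta$, up to an absolute constant and the additive term $\widetilde W(\ell)$. The exact price of not knowing the magnitudes remains open, as does a tight bound that also uses the differences between Copeland scores. Our constants were chosen to keep the proofs short and would need to be reduced for practical use.

---

# Supplementary Material

## A. Properties of $H_k$

By rearrangement, $H_k(x)$ is the minimum of $\sum_sx_s(1+\log\min\{s,k\})$ over all orderings of $x$. It does not decrease when a weight is increased or a member is added.

**Lemma 8.**

*(a) The value of $H_k$ on a union of $n$ families is at most $1+\log n$ times the sum of its values on the families. If $k\lesssim k'^2$, then $H_k\lesssim H_{k'}$.*

*(b) For $B>0$ and any subfamily $F$ of at most $k$ members, both $\sum_sx_s\log^+\min\{k,B/x_s\}$ and $\sum_{s\in F}x_s\log^+(B/x_s)$ are at most $2H_k(x)+2B$.*

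*(c) If a random subfamily $x'$ contains each member of $x$ with probability at least $r$, then $\mathbb EH_k(x')\ge r^2H_k(x)/4$.*

*Proof.* (a) Interleave the sorted families, so that rank $s$ receives a position at most $ns$. For the second claim, $\log\min\{s,k\}\le O(1)+2\log\min\{s,k'\}$.

(b) For ranks $s\le k$, use

$$x_{(s)}\log^+\frac B{x_{(s)}}\le2x_{(s)}\log s+x_{(s)}\log^+\frac B{s^2x_{(s)}}\le2x_{(s)}\log s+\frac B{s^2}.$$

For $s>k$, use the bound $x_{(s)}\log k$. For the second sum, apply the displayed inequality within $F$.

(c) Let $f(u)=1+\log\min\{\lceil u\rceil,k\}$ and $\psi(n)=\int_0^nf(u)\,du$. Then $H_k(x)=\int_0^\infty\psi(\#\{s:x_s>u\})\,du$. The function $\psi$ is increasing and convex. Since $f(2u)\le2f(u)$, we have $\psi(2n)\le4\psi(n)$, and hence $\psi(rn)\ge r^2\psi(n)/4$. Apply Jensen's inequality under the integral. ∎

Put $D_i=\widetilde W_i+H_\ell(E_i)$. Splitting into a bounded number of parts shows that multiplying the arguments of $W$ or $\widetilde W$ by constants changes their values by at most constant factors. In the same way, Lemma 8(a) gives

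$$H_\kappa\bigl((W_i)_{i\in R}\bigr)+\sum_{i\in R}D_i\lesssim\Phi+\widetilde W(\ell)\qquad\text{whenever }|R|\lesssim\ell. \tag{4}$$

**Lemma 9.** *Let $x$ consist of at least $k=2^r\ge8$ positive weights. There are disjoint subfamilies, called cells, arranged in blocks $g=3,\dots,r$, such that block $g$ has $n_g=2^{g-1}$ cells, each of total weight at least $v_g>0$, and*

$$H_k(x)\lesssim x_{(1)}+\sum_gn_gv_g\log n_g.$$

*Proof.* Let cell $a\in[k]$ consist of the ranks $a,a+k,a+2k,\dots$. The cell weights are nonincreasing in $a$. Block $g$ consists of the cells $2^{g-1}<a\le2^g$, and $v_g$ is the weight of cell $2^g$.

The first eight ranks contribute $O(x_{(1)})$ to $H_k(x)$. For $3\le g<r$, the ranks in $(2^g,2^{g+1}]$ contribute $O(2^ggv_g)$, because $x_{(2^g)}\le v_g$. The ranks above $k$ have total weight at most $k\sum_{j\ge1}x_{(jk)}=kv_r$, and each carries the factor $1+\log k$. ∎

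## B. Proofs for the Upper Bound

### B.1. Proof of Lemma 1

The error probabilities of the copies sum to at most $\eta$. By Markov's inequality, copy $s$ stops within $T_s=5(a+b\log(2^s/\eta))$ comparisons with probability at least $0.95-0.2=3/4$. The least index for which this happens equals $s$ with probability at most $4^{1-s}$. In that case the total cost is at most $2^sT_s$. Finally, $\sum_s4^{1-s}2^sT_s\lesssim a+b\log(1/\eta)$. ∎

### B.2. Proof of Lemma 2

Write $w=w_e$. We have $\mathbb EZ_t=\sqrt{2^t/w}$. By Hoeffding's inequality, a deviation of $Z_t$ by $x$ in a given direction has probability at most $\exp(-2x^2)$.

(a) Batch $t$ crosses the lower boundary with probability at most $q_t\exp(-2^{t+1}/w)$. Now use $\sum_t1/(2t^2)\le1$ and

$$\sum_t2^t\exp(-2^{t+1}/w)\le2\int_0^\infty\exp(-2u/w)\,du=w.$$

(b) Let $t_0$ be the least $t$ with $2^t\ge w(8+2a+4\log t)$. This inequality persists for $t\ge t_0$, and it implies $\mathbb EZ_t\ge2+\sqrt{a+2\log t}$. Each such batch therefore fails to cross the upper boundary with probability at most $\mathrm e^{-2}<1/4$. The expected cost is thus $O(2^{t_0})$.

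Let $x=2^{t_0}/w\ge8$. Minimality gives $x<16+4a+8\log t_0$. Moreover, $t_0=\log_2x+\log_2w\le(\log_2x)(\log_2w)$. It follows that $x\lesssim a+\log\log(4w)$.

The last assertion holds because $\pi_t(\alpha,B)\ge\max\{\alpha/(2t^2),\min\{1,w/B\}\}$ when $2^t\ge w$.

(c) If $2^t\le w_e$, then $|\mathbb EZ_t|\le1$, so batch $t$ crosses a boundary with probability at most $2\pi_t$. Hence the duel on $e$ costs less than $w_e$ with probability at most $2\alpha+4w_e/B\le2\alpha+4W/B$. If the pilot returns less than $W$, the entries for which this happens carry more than half of the weight. Apply Markov's inequality. ∎

### B.3. Proof of Lemma 3

(a) By Lemma 2(a), the error probability is at most $\varepsilon\sum_tt^{-2}\le2\varepsilon$.

(b) Fix $v$ and $t$. The $(a+1)$-st match of $v$ that reaches batch $t$ starts with $b_v\ge a2^t$. So, on every sample path, the conditional probabilities of a false strike against $v$, summed over all batches drawn, total at most

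$$\varepsilon\sum_{t\ge1}t^{-2}\sum_{a\ge0}(1+a/m)^{-2}\le4\varepsilon m.$$

Let $X$ be the running number of false strikes and $A$ the running sum of these probabilities. For $z\ge1$, the process $z^X\exp(-(z-1)A)$ is a supermartingale. Taking $z=1/(4\varepsilon)$ gives $\mathbf P(X\ge m)\le(4\varepsilon)^m\mathrm e^m$.

(c) Put $u_e=\widetilde w_e+w_e\log(1/\varepsilon)$. Consider a match $e$ whose true loser is $v$. By Lemma 2(b), its conditional expected cost is at most

$$C u_e+Cw_e\log\Bigl(1+\frac{b_v}{mw_e}\Bigr)\le C'u_e+\frac{b_v}{16m}$$

for absolute constants $C,C'$. Let $b^\ast$ be the account, at the start of the match, of the option that is actually struck. By (a), $b_v\le2\mathbb E[b^\ast\mid\text{past}]$.

Let $N$ be the total cost. The final accounts sum to $2N$, and each option is struck at most $2m$ times. Hence $\sum_{\text{matches}}b^\ast\le4mN$, and

$$\mathbb EN\le C'\,\mathbb E\sum_{\text{matches }e}u_e+\tfrac12\mathbb EN.$$

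There are at most $\binom K2$ matches, and their conditional expected costs are at most linear in the accounts. So $\mathbb EN<\infty$, and the claim follows. ∎

### B.4. Proof of Lemma 4

Between arrivals, the members of a pool have all played one another, and each has fewer than $2m$ strikes. A pool therefore has fewer than $4m$ members.

Let $U_v=\widetilde W_v+W_v\log(1/\varepsilon)$. Consider the $(s+1)$-st arrival in one group, where $1\le s<K/G$. Given the history of this group alone, the newcomer is uniform among $K-s\ge K/2$ options. The conditional expectation of $\sum u_e$ over the matches at this arrival is therefore at most $(2/K)\sum_{v\in\text{pool}}U_v$.

For fixed $s$, the pools of the groups are disjoint and contain at most $4mG$ options in total. Their $U_v$ thus sum to at most $\widetilde W(4mG)+W(4mG)\log(1/\varepsilon)$. Take expectations, sum over the fewer than $K/G$ values of $s$, and apply Lemma 3(c). ∎

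### B.5. Proof of Lemma 5

For the analysis, let all rounds $G=2,4,\dots$ be run.

Suppose that $L_v\le G^2$. In the race, any $m$ specified other options all share the group of $v$ with probability at most $((\lceil K/G\rceil-1)/(K-1))^m\le G^{-m}$. In the subsequent contest of $v$, they are all played with probability at most $G^{-m}$. So, in either stage, $v$ meets at least $m$ options that truly beat it with probability at most

$$\binom{G^2}{m}G^{-m}\le(\mathrm e/16)^m\le\mathrm e^{-m}.$$

By Lemma 3(b), it receives at least $m$ false strikes in a given stage with probability at most $\mathrm e^{-m}$. Thus $\mathbf P(v\notin R_G)\le4\mathrm e^{-m}$.

Suppose that the race returns an option $v$ with $L_v>256G^2$. In the contest of $v$, each option that beats $v$ inflicts a strike, when its turn comes, with conditional probability at least $1/(2G)$. A binomial variable with $L_v$ trials and this success probability has mean at least $8m$. By Chernoff's bound, $v$ survives with probability at most $\mathrm e^{-m}$.

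There are at most $2G^2+1$ options of the first kind and at most $64G^2$ of the second. Since $\sum_G(72G^2+4)\mathrm e^{-16G}<0.01$, with probability at least $0.99$ we have, for all $G$,

$$\{v:L_v\le G^2\}\subseteq R_G\subseteq\{v:L_v\le256G^2\}.$$

On this event, $G_0^2\le4\ell$ and $L_{(\kappa)}\le(16G_0)^2$, which gives (3).

On the same event, only rounds with $G^2\le1024\ell$ are executed. By Lemmas 3(c) and 4, such a round has expected cost $\lesssim\widetilde W(64G^2)/G\lesssim\widetilde W(\ell)/G$. Sum over $G$. ∎

### B.6. Proof of Lemma 6

Let $I^\ast\subseteq R$ consist of the $\kappa$ options with smallest $(L_i,i)$. Let $W_R=\sum_{i\in R}W_i$, and let $\beta^\ast$ be the least power of two that is at least $B$. Regard the sequences of step 3 as infinite. Define $\mathcal G$ by three conditions:

1. $B\ge W_R/\gamma$.
2. No win in a row of $I^\ast$ ever crosses its lower boundary.
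3. No loss in a row of $R$ ever crosses the upper boundary given by $\pi(\alpha,\beta^\ast)$.

*Probability.* By Lemma 2(c), the first condition fails with probability at most $4\gamma$. Condition on a value of $B$ that satisfies it.

We have $\mathbf P(\widehat W_i<W_i)\le4\gamma/\kappa+8W_i/B$. If $\widehat W_i\ge W_i$, then row $i$ violates the second condition with probability at most $W_i/B_i\le W_i/B+\gamma/\kappa$. Summing both bounds over $I^\ast$ gives at most $14\gamma$.

The rows of $R$ contain at most $(2h+1)h\le3h^2$ losses. So the third condition fails with probability at most $3h^2\alpha+W_R/B\le2\gamma$. Hence $\mathbf P(\mathcal G)\ge1-20\gamma=0.98$.

*Correctness.* On $\mathcal G$, we always have $c_i\le L_i$ for $i\in I^\ast$. Consequently,

$$j\in R\setminus I^\ast\ \text{ and }\ c_j\ge L_j\quad\Longrightarrow\quad j\notin I. \tag{5}$$

No $\beta_i$ exceeds $\beta^\ast$, so the loop ends. At that time, every $i\in I$ has $\beta_i=\beta^\ast$, and hence $c_i\ge L_i$. By (5), $I=I^\ast$ and $\theta=L_{(\kappa)}$.

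*Cost of the pilots.* Put $M=\Phi+\widetilde W(\ell)$. Since $h\lesssim\ell$ and $2/\alpha\lesssim\ell^2$, Lemma 8 gives, for $i\in R$ and $k\in\{\kappa,2/\alpha\}$,

$$\sum_{e\in E_i}w_e\log^+\min\Bigl\{k,\frac{W_i}{w_e}\Bigr\}+\sum_{\text{losses }e\in E_i}w_e\log\frac{W_i}{w_e}\lesssim D_i. \tag{6}$$

Together with (4), it also gives

$$\sum_{i\in R}W_i\log^+\min\Bigl\{\kappa,\frac B{W_i}\Bigr\}+\sum_{i\in I^\ast}W_i\log^+\frac{2B}{W_i}\lesssim M+B. \tag{7}$$

We repeatedly use $\log^+\min\{k,xy\}\le\log^+\min\{k,x\}+\log^+\min\{k,y\}$.

Lemma 2(b) gives $\mathbb EB\lesssim\sum_{i\in R}\widetilde W_i\lesssim M$. Writing $B/w_e=(W_i/w_e)(B/W_i)$ and using (6), (7) and (4), it also gives $\mathbb E\sum_i\widehat W_i\lesssim M$. These quantities bound the costs of the pilots.

*Cost of the losses.* A loss is sampled at most until it crosses its lower boundary. Given the pilots, the expected cost of the losses in row $i$ is therefore $\lesssim D_i+W_i\log^+(B_i/W_i)$, by (6). Moreover,

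$$W_i\log^+\frac{B_i}{W_i}\le W_i\log^+\min\Bigl\{\kappa,\frac B{W_i}\Bigr\}+\frac{\widehat W_i}\gamma .$$

By (7), the expected total is $\lesssim M$.

*Cost of the wins.* For a fixed $\beta$, consider sampling all wins of row $i$ until they cross the upper boundary given by $\pi(\alpha,\beta)$. This covers the duels for all smaller values of $\beta$. By (6), its expected cost is

$$\lesssim D_i+W_i\log^+\min\{2/\alpha,\beta/W_i\}. \tag{8}$$

For $i\in I^\ast$, take $\beta=\beta^\ast\le2B$ and use (7).

For $j\in R\setminus I^\ast$, let $\bar\beta_j$ be the least $\beta\in\{1,2,4,\dots\}$ for which no loss in row $j$ ever crosses the upper boundary, and put $\bar\beta_j=\infty$ if there is none. By (5), $\beta_j$ never exceeds $\bar\beta_j$ on $\mathcal G$. The variable $\bar\beta_j$ is independent of the sequences of the wins, so (8) applies conditionally on it.

Lemma 2(a) gives $\mathbf P(\bar\beta_j>x)\le h\alpha+2W_j/x$ for $x\ge1$. Therefore

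$$\mathbb E\log^+\min\Bigl\{\frac2\alpha,\frac{\bar\beta_j}{W_j}\Bigr\}\le\int_0^{\log(2/\alpha)}(h\alpha+2\mathrm e^{-u})\,du\lesssim1.$$

The wins of row $j$ thus have expected cost $\lesssim D_j$ on $\mathcal G$, and (4) completes the proof. ∎

### B.7. Proof of Lemma 7

Suppose that the claim is false and that the trial does not idle. Then one of the entries to be confirmed in step 3 or 4 has the wrong sign. Its fresh duel stops with probability at most $\eta$, by Lemma 2(a).

Suppose that the claim is true. By Lemma 2, with probability at least $1-7\gamma$ all of the following hold:

- $B\ge W_i/\gamma$;
- the scan reports no win as a loss;
- it reports none of the first $\min\{\theta,L_i\}$ losses as a win.

On this event, the scan touches only wins and these first losses, and all entries to be confirmed have the right sign.

Given $B$, sampling all wins and these losses until they cross their correct boundaries has expected cost $\lesssim D_i+B$, by Lemmas 2(b) and 8. Also, $\mathbb EB\lesssim\widetilde W_i$. The confirmations have expected cost $\lesssim\widetilde W_i+V\log(1/\eta)$. Apply Lemma 1. ∎

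### B.8. Proof of Theorem 1

Condition on the proposal $(I,\theta)$ of an attempt. If $I$ is not optimal, there are $i\in I$ and $j\notin I$ with $L_i>L_j$. Then $L_i>\theta$ or $L_j<\theta$.

In the first case, the test of $i$ passes with probability at most $\eta$. In the second case, removing $j$ in step 4 requires at least $\theta+1$ false strikes, which has probability at most $\eta/2$ by Lemma 3(b). If $j$ is not removed, its test passes with probability at most $\eta/2$. So an attempt errs with probability at most $\eta$.

The events of Lemmas 5 and 6 both hold with probability at least $0.97$. On their intersection, $\theta=L_{(\kappa)}\le\ell$ and all tested claims are true. Also, $|S|\le8(\theta+1)$. By Lemmas 4–7 and (4), the expected costs on this event are, up to constants, at most:

| Steps | Expected cost |
|---|---|
| 1 and 2 | $\Phi+\widetilde W(\ell)$ |
| 3 | $\Phi+\widetilde W(\ell)+W(\kappa)\log(1/\eta)$ |
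| 4 | $\widetilde W(\ell)+W(1)\log(1/\eta)$ |
| 5 | $\Phi+\widetilde W(\ell)+W(\ell,\ell)\log(1/\eta)$ |

For step 4, we used $W(8(\theta+1))/(\theta+1)\le8W(1)$. Lemma 1 completes the proof. ∎

## C. Proof of Theorem 2

Let $N^\ast$ be the largest expected cost of the algorithm over orientations with $L_{(\kappa)}\le\ell$. Put $\lambda=\log(1/\delta)$, and let $N_e$ count the comparisons of the pair underlying $e$. *Reversing* a pair changes the sign of its gap.

### C.1. Change of Measure

**Lemma 10.** *Consider an algorithm that stops almost surely on every orientation. Let an orientation $\mathbf Y$ and disjoint sets of pairs $F_1,\dots,F_k$ be jointly random. Let $U$ be independent and uniform on $[k]$, and obtain $\mathbf X$ from $\mathbf Y$ by reversing $F_U$.*

*Let $\mathcal E$ be an event about the run, which may depend on $\mathbf Y$. Suppose that its overall probability is at most $\eta\le1/400$ in the run on $\mathbf Y$, and at least $1/2$ in the run on $\mathbf X$. Then, in the run on $\mathbf X$,*

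$$\mathbb E\sum_{e\in F_U}\frac{N_e}{w_e}\ge\frac1{256}\log\frac k\eta.$$

*Proof.* Given $(\mathbf Y,F_1,\dots,F_k)$, let $P$ be the law of the run on $\mathbf Y$, let $P_u$ be its law after reversing $F_u$, and let $\Lambda_u=dP_u/dP$. For $u\ne v$, the product $\Lambda_u\Lambda_v$ is the likelihood ratio for reversing both sets, so it has $P$-mean one.

Put $M=k/\sqrt\eta\ge20$ and $\bar\Lambda=k^{-1}\sum_u\Lambda_u\mathbb I\{\Lambda_u\le M\}$. Then $\mathbb E_P\bar\Lambda^2\le1+M/k$. Averaging over all randomness and applying the Cauchy–Schwarz inequality gives

$$\tfrac12\le\mathbf P_{\mathbf X}(\Lambda_U>M)+\mathbb E_{\mathbf Y}[\mathbb I\{\mathcal E\}\bar\Lambda]\le\mathbf P_{\mathbf X}(\Lambda_U>M)+\sqrt{\eta+\sqrt\eta}.$$

Hence $\mathbf P_{\mathbf X}(\Lambda_U>M)\ge1/4$.

If $p=P_u(\Lambda_u>M)$, then $P(\Lambda_u>M)\le p/M$. Data processing gives

$$\mathrm{KL}(P_u\|P)\ge p\log M+(1-p)\log(1-p)\ge p(\log M-1)\ge\frac p4\log\frac k\eta.$$

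On the other hand, the divergence between the Bernoulli laws with means $1/2\pm\Delta$ is at most $16\Delta^2$ for $|\Delta|\le1/4$. The chain rule thus gives $\mathrm{KL}(P_u\|P)\le16\sum_{e\in F_u}\mathbb E_{P_u}N_e/w_e$. Average both bounds. ∎

### C.2. A Single Row

We first show that

$$N^\ast\gtrsim\lambda W(1). \tag{9}$$

Fix $i$, and let $(i,j)$ be its heaviest entry. Let $\mathbf X$ be a transitive orientation with $i$ in position $\kappa$ and $j$ in position $\kappa+1$. Place above $i$ the opponents corresponding to its $\kappa-1$ lightest entries. The wins of $i$ then carry at least half of $W_i$, and $L_{(\kappa)}=\kappa-1$.

The first $\kappa$ options form the unique optimal set. This set ceases to be optimal if we reverse $(i,j)$, or any two other wins of $i$. Apply Lemma 10 with $k=1$ to the event that this set is returned. It gives $\mathbb EN_e\gtrsim\lambda w_e$ for $e=(i,j)$ and for all but at most one of the other wins. The exception is no heavier than $(i,j)$, so (9) follows.

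If $\ell<800$, then $\Psi\lesssim\lambda W(1)$ and the proof is complete. From now on, $m=\lfloor\ell/100\rfloor\ge8$.

### C.3. Embedding Many Rows

Fix disjoint sets $A,Q\subseteq[K]$ with $1\le|A|\le m$ and $|Q|=\kappa+2m$. For $j\in A$, call the entries

$$E'_j=\{(j,b):b\notin A\cup Q\}$$

*free*. There are at least $m$ of them in each of these rows, and distinct free entries belong to distinct pairs. Let $W'_j$ be the weight of $E'_j$, and $V'_j$ the weight of its $m$ heaviest entries.

Given integers $0\le\sigma\le\kappa-1$ and $0\le\mu_j\le m$ for $j\in A$, we orient all non-free pairs. In $Q$, choose disjointly a set $T$ of size $\sigma$, an option $z$, and a set $\Gamma$ of size $2m$. Put $\mu_z=0$.

- The set $T$ is transitive and beats all other options.
- The set $A\cup\{z\}$ is transitive. Let $r_j\le m$ be the number of losses of $j$ within it.
- Each $j\in A\cup\{z\}$ loses to exactly $2m-r_j-\mu_j$ members of $\Gamma$ and wins its remaining non-free entries.
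- The remaining $n\ge K-\kappa-m\ge49m$ options form a tournament in which each has at least $\lfloor(n-1)/2\rfloor$ losses.

Put $\theta=\sigma+2m\le\ell$. The members of $T$ have fewer than $\theta-1$ losses. The options outside $T\cup A\cup\{z\}$ have more than $\theta+1$. If $j\in A$ has $f_j$ free losses, then

$$L_z=\theta,\qquad L_j=\theta+f_j-\mu_j .$$

We prove four bounds. In each, the instances used to bound $N^\ast$ have $L_{(\kappa)}=\theta$.

**(i) If $|A|\le\kappa$, then $N^\ast\gtrsim\lambda\sum_{j\in A}W'_j$.**

Take $\sigma=\kappa-|A|$ and $\mu_j=0$, and let all free entries be wins. A correct output omits exactly one member of $A\cup\{z\}$. Since $1/2-\delta>1/3$, all but at most two $j\in A$ are selected with probability at least $1/2$.

For such a $j$, reversing any $e\in E_j'$ makes its selection wrong. Lemma 10 with $k=1$ gives $\mathbb EN_e\gtrsim\lambda w_e$. Sum over these entries, and use (9) for the exceptional rows.

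**(ii) $N^\ast\gtrsim\lambda\sum_{j\in A}V'_j$.**

Take $\sigma=\kappa-1$ and $\mu_j=m$. Let the $m$ heaviest free entries of each row be losses, and the other free entries wins. A correct output contains exactly one member of $A\cup\{z\}$. So all but at most two $j\in A$ are omitted with probability at least $1/2$. Reversing any free loss of such a $j$ makes its omission wrong. Conclude as in (i).

**(iii) If $|A|=m$, then $N^\ast\gtrsim H_\kappa((V'_j)_{j\in A})$.**

For $\kappa<8$, this follows from (ii). Otherwise, apply Lemma 9 to $(V_j')_{j\in A}$, with $k$ the largest power of two not exceeding $\min\{\kappa,m\}$.

Orient the free entries as in (ii), and identify each cell with the free losses of its rows. In each cell, independently choose a *representative* entry with probability proportional to its weight. *Activating* a cell means reversing its representative.

Let $a=\sum_g(n_g/2-1)\le\kappa-1$, and take $\sigma=\kappa-1-a$ and $\mu_j=m$. Obtain $\mathbf X$ by activating a uniformly random set of $n_g/2-1$ cells in every block $g$. Exactly $\kappa-1$ options then have fewer than $\theta$ losses.

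Fix $g$, and obtain $\mathbf Y$ by activating one more cell of block $g$, chosen uniformly. The optimal set of $\mathbf Y$ is unique. Let $\mathcal E$ be the event that the output differs from it. Its probability on $\mathbf Y$ is at most $\delta$. Its probability on $\mathbf X$ is at least $2/3$: given $\mathbf X$ and the run, the added cell is uniform among at least three cells, and different cells give different optimal sets.

Given $\mathbf Y$, the added cell is uniform among the $n_g/2$ active cells of block $g$. So Lemma 10 applies, with their representatives as singleton sets $F_u$. It gives $\mathbb E[N_{e^\ast}/w_{e^\ast}]\gtrsim\log n_g$, where $e^\ast$ is the representative of the added cell.

Given $\mathbf X$ and the run, $e^\ast$ equals a particular entry $e$ of block $g$ with probability at most $2w_e/(n_gv_g)$. Hence

$$\mathbb E_{\mathbf X}\sum_{e\text{ in block }g}N_e\gtrsim n_gv_g\log n_g .$$

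The law of $\mathbf X$ does not depend on $g$, so these bounds add up. Lemma 9 now gives (iii), with its term $\max_jV'_j$ covered by (ii).

**(iv) $N^\ast\gtrsim\sum_{j\in A}H_\ell(E'_j)$.**

Apply Lemma 9 to each $E'_j$, with $k$ the largest power of two not exceeding $m$. Note that $H_\ell\lesssim H_k$. Write $v_{j,g}$ for the resulting cell weights, and choose representatives as before. Free entries are now wins, except that the representative of an active cell is a loss.

A *short* row has a uniformly random set of $n_g/2-2$ active cells in every block. A *long* row is obtained from a short one as follows: choose a block $g$ with probability proportional to $n_gv_{j,g}\log n_g$, and activate two further uniformly random cells in it.

Take $\sigma=\kappa-1$ and $\mu_j=1+\sum_g(n_g/2-2)\le m$. A short row then has $\theta-1$ losses, and a long row has $\theta+1$.

Let all rows of $A$ be long, independently. The unique optimal set is $T\cup\{z\}$. Let $\tau_j$ be the expected number of comparisons on $E'_j$, so that $\sum_j\tau_j\le N^\ast$. We may assume that $N^\ast$ is finite.

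Fix $j$. Interrupt the algorithm when it is about to exceed $2000\tau_j$ comparisons on $E'_j$. Let $\mathcal E$ be the event that it is interrupted or selects $j$. By Markov's inequality, $\mathbf P(\mathcal E)\le1/2000+\delta\le1/1000$. Call $g$ *good* if this probability is at most $1/400$ conditionally on row $j$ choosing block $g$. The good blocks are chosen with total probability at least $1/2$.

Fix a good $g$, and let $\mathbf Y$ be the instance conditioned on that choice. Let $\mathbf X$ be $\mathbf Y$ with the two added cells of row $j$ deactivated. The unique optimal set of $\mathbf X$ is $T\cup\{j\}$, so $\mathcal E$ has probability at least $1-\delta$ on $\mathbf X$.

Split the $n_g/2$ active cells of block $g$ in row $j$ of $\mathbf Y$ into couples. The two added cells form one couple, the others are matched uniformly at random, and the couples are listed in random order. By symmetry, given $\mathbf Y$ and this list, the added couple is uniform among the $n_g/4$ couples. Lemma 10 therefore applies to the interrupted algorithm, with $\eta=1/400$ and with $F_u$ the two representatives of couple $u$.

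Given $\mathbf X$ and the run, an entry $e$ of the block lies in $F_U$ with probability at most $4w_e/(n_gv_{j,g})$. Hence

$$\mathbb E_{\mathbf X}\sum_{e\text{ in block }g\text{ of row }j}N_e\gtrsim n_gv_{j,g}\log n_g .$$

Again, the law of $\mathbf X$ does not depend on $g$. Because of the interruption, the left-hand sides sum to at most $2000\tau_j$. Summing over the good blocks gives $\tau_j\gtrsim\sum_gn_gv_{j,g}\log n_g$. Now sum over $j$ and use Lemma 9, with the heaviest entries covered by (ii).

### C.4. Choosing the Rows

Fix any $R\subseteq[K]$ with $|R|=\ell$. Choose $A\subseteq R$ of size $m$ uniformly, and then $Q\subseteq[K]\setminus A$ of size $\kappa+2m$ uniformly. Every entry in a row of $R$ is free with probability at least

$$\frac1{200}\cdot\frac12\cdot\Bigl(1-\frac{\kappa+2m}{K-m}\Bigr)\ge\frac1{1000}. \tag{10}$$

For $j\notin A$, put $E'_j=\emptyset$ and $V'_j=0$. Let $V_j$ be the weight of the $m$ heaviest entries of $E_j$. By (10), $\mathbb EV'_j\ge V_j/1000$. Since $V'_j\le V_j$, it follows that $V'_j\ge V_j/2000$ with probability at least $1/2000$.

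Averaging (ii), (iii) and (iv), and using Lemma 8(c) for the last two, yields

$$N^\ast\gtrsim\lambda\sum_{j\in R}V_j+H_\kappa\bigl((V_j)_{j\in R}\bigr)+\sum_{j\in R}H_\ell(E_j). \tag{11}$$

Since $\ell\le200m$, the maximum of $\sum_{j\in R}V_j$ over $R$ is $\gtrsim W(\ell,\ell)$. Ordering the rows by $V_j$ gives

$$H_\kappa\bigl((W_j)_{j\in R}\bigr)\le H_\kappa\bigl((V_j)_{j\in R}\bigr)+(1+\log\kappa)\sum_{j\in R}(W_j-V_j).$$

Here $\kappa\le100m$ and $(1+\log m)(W_j-V_j)\le H_\ell(E_j)$. Thus (11) implies $N^\ast\gtrsim\Phi+\lambda W(\ell,\ell)$.

It remains to show that $N^\ast\gtrsim\lambda W(\kappa)$. For $\kappa=1$, this is (9). Otherwise, let $R$ consist of the $\kappa$ heaviest rows, and choose $A$ and $Q$ as above with $|A|=\min\{m,\lfloor\kappa/2\rfloor\}$. The bound (10) still holds, and averaging (i) completes the proof. ∎

## D. Proof of Corollary 3

If all weights equal $w$, then $\Phi\asymp wK\ell\log\ell$, $W(\kappa)\asymp w\kappa K$ and $W(\ell,\ell)\asymp w\ell^2$. Theorem 2 gives the lower bound.

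For the upper bound, simulate one comparison by $\lceil\Delta^{-2}\rceil$ real ones. Report $1$, $0$ or $1/2$ according to whether their mean is above, below or equal to $1/2$. By Hoeffding's inequality, the simulated instance has the same signs, and its gaps have magnitude at least $1/2-\mathrm e^{-2}>1/4$. All its weights are therefore at most $16$. Apply Theorem 1 to this instance. ∎
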